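# Minimax Limits of Double Robustness for Counterfactual Distributions Beyond the MMD

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for distributional off-policy evaluation assume that the conditional mean embedding of the outcome is smooth, and they measure error in the maximum mean discrepancy (MMD) of the same outcome kernel. We determine what the assumptions of Zenati, Bozkurt and Gretton (2025) yield in losses that do not depend on that kernel. Let $b$ and $c$ be their spectral decay and source exponents, and let $r$ be the propensity error.

With a Gaussian outcome kernel, the minimax Wasserstein error has order $n^{-1/2}+r\log\log n/\log n$. The outcome model therefore improves on importance weighting by only a logarithmic factor. With a Matérn kernel of Sobolev order $s$, root-$n$ accuracy without a propensity model is possible if and only if $s\le bc$. For $s>bc$ and $b\ge2$, the minimax rate is
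$$n^{-1/2}+r^{\min\{1,\;2-(b+1)c/s\}}\,n^{-bc/(2s)}$$
up to logarithms. Its second term is not always a product of two nuisance rates.

These results, and their analogues for conditional value-at-risk, follow from upper and lower bounds valid for every continuous outcome kernel on a compact space. The upper bound comes from a cascade of ridge regressions whose weights do not depend on the outcome kernel, the loss, $c$ or $r$.

## 1 Introduction

Off-policy evaluation uses data logged under one policy to predict what would happen under another [2]. When adverse outcomes matter, as in dosing or pricing, the prediction must cover the whole outcome distribution, including its quantiles and its conditional value-at-risk (CVaR) [3, 4].

Kernel mean embeddings offer one route to this distribution [5]. Zenati, Bozkurt and Gretton [1] embed the counterfactual law of a target policy in a reproducing kernel Hilbert space (RKHS). They give the MMD rate $n^{-1/2}+r\,r_C$ for a doubly robust estimator, where $r$ is the propensity error and $r_C=n^{-(c-1)/(2c+2/b)}$ [1, Theorem 6]. They then generate samples by herding, derive an MMD bound and weak convergence [1, Proposition 9], and assess the samples empirically in Wasserstein distance. Bozkurt et al. [6] replace herding by a gradient flow, again with MMD guarantees.

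These results leave open how accurate the samples can be in a kernel-free loss. Converting an MMD bound is costly [7]. Even an MMD of $n^{-1/2}$ guarantees a Wasserstein error of only $n^{-1/(2s)}$ for a Matérn kernel, and $\log\log n/\log n$ for a Gaussian kernel.

Much more is known for scalar means. The product rate is optimal when both nuisances are black boxes [10, 11], and additional structure can improve it [12–14]. When the regression function lies in an RKHS, balancing or undersmoothing gives root-$n$ rates without a propensity model [8, 9]. Those arguments extend to the MMD by linearity. They do not give Wasserstein rates, since smoothness of the embedding does not place the regressions of Lipschitz functions in an RKHS ball. Rates for counterfactual generative models [15, 16] rest on different assumptions. We know of no minimax analysis of Wasserstein or CVaR error under the assumptions of [1].

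This paper provides one. Our contributions are the following. i) We construct a cascade estimator and bound its error for an arbitrary outcome kernel and a general class of losses. ii) We prove a lower bound for all estimators in the same generality. iii) For Gaussian outcome kernels, we obtain the minimax rate up to constants. iv) For Matérn kernels, we find the exact threshold for root-$n$ estimation without propensities, and the minimax exponent outside one parameter region with $b<2$.

Section 2 sets up the problem. Sections 3 and 4 give the upper and lower bounds. Section 5 applies them to sampling and risk measures, and Section 6 lists what remains open. All proofs are in the appendix.

## 2 Distributional evaluation under a smooth embedding

### 2.1 Setting

We observe $n$ independent copies of $(X,A,Y)\sim P$, where $A$ is drawn from a logging policy $\pi_0(\cdot\mid X)$. Write $Z=(A,X)$. Under consistency and conditional exchangeability, a known target policy $\pi$ has outcome distribution
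$$\nu(\pi)=\iint P_{Y\mid A=a,X=x}\;\pi(da\mid x)\,P_X(dx).$$

The outcome space $\mathcal Y$ is a compact metric space. It carries a continuous kernel $k_{\mathcal Y}$, bounded by one, with RKHS $\mathcal H_{\mathcal Y}$. We write $\mu_Q$ for the embedding of a signed measure $Q$, and $\mathrm{MMD}(Q,Q')=\|\mu_Q-\mu_{Q'}\|$.

The action–context kernel has a feature map $\phi$ into a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1$. Let $\Sigma=\mathbb E[\phi(Z)\otimes\phi(Z)]$. Fix $b>1$, $c\in[1,3]$ and $B,W\ge3$.

**Assumption 1 (Overlap and propensity accuracy).** The ratio $w=d\pi/d\pi_0$ exists and is at most $W$. We are given a fixed function $\hat w$, with values in $[0,W]$, such that $\|\hat w-w\|_{L^2(P)}\le r$.

**Assumption 2 (Spectral decay and source condition).** The eigenvalues of $\Sigma$ satisfy $\eta_i\le i^{-b}$. Almost surely $\mathbb E[k_{\mathcal Y}(Y,\cdot)\mid Z]=\mathcal C\phi(Z)$, where $\mathcal C=U\Sigma^{(c-1)/2}$ and $\|U\|_{\mathrm{HS}}\le B$.

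These are the conditions of [1], with the convention that larger $b$ means faster decay. A constant in the eigenvalue bound can be removed by rescaling $\phi$. The function $\hat w$ may be any propensity fit trained on separate data. Taking $r=W$ makes its accuracy requirement vacuous, which models the absence of a propensity model.

### 2.2 Losses and moduli

We measure error by $d_{\mathcal G}(Q,Q')=\sup_{g\in\mathcal G}|Qg-Q'g|$, where $Qg=\int g\,dQ$.

**Assumption 3 (Loss).** The class $\mathcal G$ contains a nonconstant function and is bounded in some RKHS $\mathcal H_0$ on $\mathcal Y$ with a continuous kernel.

The space $\mathcal H_0$ need not be related to $\mathcal H_{\mathcal Y}$. It ensures that on-policy data would give error $O(n^{-1/2})$. The minimax risk is
$$\mathfrak R_n(r)=\sup_{\mathcal A,\mathcal X,\phi,\pi,\hat w}\ \inf_{\hat\nu}\ \sup_{P}\ \mathbb E\,d_{\mathcal G}(\hat\nu,\nu(\pi)),$$
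where $P$ ranges over laws satisfying Assumptions 1 and 2. It is the best guarantee that those assumptions can support. Estimators may be randomized, so the infimum includes the empirical distribution of any generated sample.

Throughout, $n$ is sufficiently large. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $b,c,B,W,k_{\mathcal Y}$ and $\mathcal G$.

Two moduli describe how the kernel sees the loss:
$$\omega(\varepsilon)=\sup\{d_{\mathcal G}(Q,Q'):\mathrm{MMD}(Q,Q')\le\varepsilon\},$$
$$\Omega(\varepsilon)=\sup_{g\in\mathcal G}\ \inf_{h\in\mathcal H_{\mathcal Y}}\big\{\|g-h\|_\infty+\varepsilon\|h\|_{\mathcal H_{\mathcal Y}}\big\}.$$
The first supremum is over probability measures.

**Lemma 4 (Comparison of the moduli).**

i) Both moduli are bounded and nondecreasing. For $t\ge1$, $\omega(t\varepsilon)\le t\omega(\varepsilon)$ and $\Omega(t\varepsilon)\le t\Omega(\varepsilon)$.

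ii) We always have $\omega\le2\Omega$.

iii) If $\mathcal H_{\mathcal Y}$ contains the constants, then $\Omega(\varepsilon)\lesssim\omega(\varepsilon)$ for $\varepsilon\le1$.

Our bounds are indexed by the fraction $q\in(0,1]$ of the population on which the propensity error is concentrated. Define
$$\Lambda(q)=\sqrt q\,\min\{r,\sqrt q\},\qquad \varepsilon_n(q)=\big(n^bq^{b+1}\big)^{-c/2}.$$
Here $\Lambda(q)$ is the order of the largest weighting bias that such a subpopulation can cause. The quantity $\varepsilon_n(q)$ is an MMD resolution for its outcome distributions.

## 3 A cascade estimator

A single ridge parameter treats well-covered and poorly covered inputs alike. We start from a very small ridge parameter and pass an input to a more regularized regression whenever its leverage exceeds one. Each regression is trained only on the observations that reached it.

**Algorithm 1 (Cascade doubly robust estimator).** Set $\rho_j=2^{jb}n^{1-b}$ and $D_j=\emptyset$ for $j\ge0$. For $t=1,\dots,n$:

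1. Put $S_j=\rho_jI+\sum_{i\in D_j}\phi(Z_i)\otimes\phi(Z_i)$. For an input $z$, let $j_t(z)$ be the smallest $j$ with leverage $\langle\phi(z),S_j^{-1}\phi(z)\rangle\le1$.
2. With $j=j_t(z)$, define the signed measure
$$\hat m_t(z)=\sum_{i\in D_j}\langle\phi(z),S_j^{-1}\phi(Z_i)\rangle\,\delta_{Y_i}.$$
3. Draw a fresh action $\tilde A_t\sim\pi(\cdot\mid X_t)$ and put $\tilde Z_t=(\tilde A_t,X_t)$.
4. Add $t$ to $D_0,\dots,D_{j_t(Z_t)}$.

Then form
$$\tilde\nu=\frac1n\sum_{t=1}^n\Big\{\hat m_t(\tilde Z_t)+\hat w(Z_t)\big(\delta_{Y_t}-\hat m_t(Z_t)\big)\Big\}.$$
Return a probability measure $\hat\nu$ that minimizes $d_{\mathcal G}(\cdot,\tilde\nu)$ to within $1/n$.

The leverage is at most one once $\rho_j\ge1$, so only $O(\log n)$ levels are used. All weights can be computed from Gram matrices. The routing resembles the layered bandit algorithms of [17, 18].

**Theorem 5 (Error of the cascade estimator).** Under Assumptions 1–3,
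$$\mathbb E\,d_{\mathcal G}(\hat\nu,\nu(\pi))\ \lesssim\ n^{-1/2}+\sum_{j\ge0}\Lambda(2^{-j})\,\Omega\big(\varepsilon_n(2^{-j})\big).$$
In particular, if $\Omega(\varepsilon)\lesssim\varepsilon^{1/(bc)}$, then the error is $O(n^{-1/2})$ for every $r$.

The proof is in Appendix B. Individual predictions are noisy, but their noise averages out in $\tilde\nu$. The propensity error is therefore multiplied only by a noiseless prediction error.

For the MMD itself we have $\Omega(\varepsilon)\le\min\{1,\varepsilon\}$, so the product term in [1, Theorem 6] can be removed altogether. This case is expected from [8, 9]. For stronger losses, the next section shows that the additional term is unavoidable.

## 4 A minimax lower bound

**Theorem 6 (Lower bound for every outcome kernel).** Under Assumption 3, uniformly over $r\ge0$ and $n^{-(b-1)/(b+1)}\le q\le1$,
$$\mathfrak R_n(r)\ \gtrsim\ n^{-1/2}+\Lambda(q)\;\omega\!\left(\frac{\varepsilon_n(q)}{(\log n)^{(b+1)c}}\right).$$
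The bound holds for one fixed action–context kernel, target policy and $\hat w$. There are two actions, and all logging probabilities lie in $[1/3,2/3]$.

The construction, given in Appendix C, spreads a mass of order $q$ over many small cells. In each cell, the outcome law is perturbed in a direction that is small in MMD and large in $d_{\mathcal G}$. The sign of this perturbation is correlated with the propensity error, as in Robins et al. [14].

Cells observed more than once could reveal the correlation. We prevent this by randomizing the cell masses with the moment-matching method of Wu and Yang [20]. Related lower bounds with unknown designs appear in [21, 22].

One further step is needed when $q$ is small. We add a pair of contexts so rare that they are usually never observed. They change $\Sigma$ enough to make the perturbation satisfy the source condition, and they are placed so that their own outcome laws remain probability measures.

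**Corollary 7 (Matching bounds).** Suppose Assumption 3 holds and $\mathcal H_{\mathcal Y}$ contains the constants.

i) If $b\ge3$, then up to powers of $\log n$,
$$\mathfrak R_n(r)\asymp n^{-1/2}+\sup_{0<q\le1}\Lambda(q)\,\omega(\varepsilon_n(q)).$$

ii) For every $b>1$, we have $\mathfrak R_n(W)\le n^{-1/2}(\log n)^{O(1)}$ if and only if $\omega(\varepsilon)\le\varepsilon^{1/(bc)}(\log(1/\varepsilon))^{O(1)}$ as $\varepsilon\to0$.

## 5 Sampling and risk measures

We now take $\mathcal Y=[-1,1]$ and consider two losses. Both satisfy Assumption 3 with $\mathcal H_0=H^1[-1,1]$.

The 1-Lipschitz functions vanishing at zero give the Wasserstein distance $W_1$, which is also the $L^1$ distance between quantile functions. The functions $y\mapsto(y-u)_+$, for $u\in[-1,1]$, give
$$d_{\mathrm{CVaR}}(Q,Q')=\sup_{0<t\le1}t\,\big|\mathrm{CVaR}_t(Q)-\mathrm{CVaR}_t(Q')\big|,$$
where $\mathrm{CVaR}_t$ is the mean of the upper tail of mass $t$. This identity follows from the dual formulas
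$$t\,\mathrm{CVaR}_t=\min_u\{tu+\mathbb E(Y-u)_+\},\qquad \mathbb E(Y-u)_+=\sup_t\{t\,\mathrm{CVaR}_t-tu\}.$$

To generate $m$ samples, take the quantiles of $\hat\nu$ at levels $(i-1/2)/m$. This adds at most $1/m$ to either loss. The rates below are therefore also sampling rates whenever $m\ge\sqrt n$.

**Lemma 8 (Moduli of standard kernels).** As $\varepsilon\to0$:

i) For a Gaussian kernel of fixed lengthscale and either loss,
$$\omega(\varepsilon)\asymp\Omega(\varepsilon)\asymp\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

ii) For a Matérn kernel with RKHS $H^s[-1,1]$, we have $\omega(\varepsilon)\asymp\Omega(\varepsilon)\asymp\varepsilon^{1/\sigma}$. Here $\sigma=s$ for $W_1$ when $s\ge1$, and $\sigma=s-1/2$ for $d_{\mathrm{CVaR}}$ when $s>3/2$.

These computations use classical approximation theory; compare [7]. Appendix A gives the proofs.

### 5.1 Gaussian outcome kernels

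**Theorem 9 (Minimax rate for the Gaussian kernel).** For a Gaussian outcome kernel and either loss, uniformly over $r\in[0,1]$,
$$\mathfrak R_n(r)\ \asymp\ n^{-1/2}+r\,\frac{\log\log n}{\log n}.$$
The lower bound also holds for a one-dimensional context with a periodic Sobolev kernel.

Importance weighting alone achieves $n^{-1/2}+r$. Smoothness of the Gaussian embedding thus gains only a logarithmic factor, whatever the values of $b$ and $c$.

For example, take $r=n^{-1/4}$. The embedding can be estimated at rate $n^{-1/2}$, yet no sampler can guarantee Wasserstein error below order $n^{-1/4}\log\log n/\log n$. This is the outcome kernel family used in the sampling experiments of [1].

### 5.2 Matérn outcome kernels

**Theorem 10 (Minimax rates for Matérn kernels).** Let $\sigma$ be as in Lemma 8, and let $r\in[0,1]$.

i) If $\sigma\le bc$, then $\mathfrak R_n(r)\asymp\mathfrak R_n(W)\asymp n^{-1/2}$.

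ii) If $\sigma>bc$, put $\beta=\min\{1,\,2-(b+1)c/\sigma\}$. Then
$$\mathfrak R_n(r)\ \lesssim\ n^{-1/2}+r^{\beta}n^{-bc/(2\sigma)},$$
with an extra factor $\log n$ in the second term when $\sigma=(b+1)c$.

iii) In the setting of ii),
$$\mathfrak R_n(r)\ \gtrsim\ n^{-1/2}+r^{\beta}n^{-bc/(2\sigma)}(\log n)^{-(b+1)c/\sigma},$$
provided that $b\ge2$, or $\sigma\ge(b+1)c$, or $r^2\ge n^{-(b-1)/(b+1)}$.

The last condition holds at $r=1$. Hence, for every $b>1$, root-$n$ estimation without a propensity model is possible exactly when $\sigma\le bc$.

For $\sigma\ge(b+1)c$, the excess error is linear in $r$, and the least favorable propensity error is spread over a constant fraction of the population. For $bc<\sigma<(b+1)c$ we have $\beta<1$, and the lower bound concentrates the error on a fraction $r^2$. In this range, no bound of the form $n^{-1/2}+r\,e_n$, with $e_n$ independent of $r$, is sharp for all $r$.

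As an illustration, take $b=2$, $c=5/4$ and the Matérn-$5/2$ kernel, for which $s=3$. Up to logarithms, the minimax Wasserstein error is $n^{-1/2}+r^{3/4}n^{-5/12}$, and root-$n$ sampling requires exactly $r\lesssim n^{-1/9}$. Converting the MMD guarantee of [1] gives at best $n^{-1/6}$, even with known propensities.

## 6 Discussion

In [1], the outcome kernel defines both the smoothness assumption and the loss, and the minimax rate is then $n^{-1/2}$ whatever the propensity error. Once the loss is fixed, a smoother outcome kernel expresses a weaker assumption. Our results quantify the propensity accuracy needed to compensate.

Three questions remain. First, Theorem 10 does not determine the exponent when $1<b<2$, $bc<\sigma<(b+1)c$ and $r^2<n^{-(b-1)/(b+1)}$ all hold. Second, we have not determined the logarithmic factors in the Matérn rates. Third, Theorem 6 concerns the worst action–context kernel allowed by the assumptions, and particular kernels may permit faster rates.

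# Appendix

- Appendix A compares and computes the moduli.
- Appendix B analyzes the cascade estimator.
- Appendix C proves the general lower bound.
- Appendix D derives Corollary 7 and Theorems 9 and 10.

## A Details on the moduli

A signed measure with mass zero and total variation norm at most two is a difference of two probability measures. We use this fact several times.

### A.1 Proof of Lemma 4

Boundedness, monotonicity and the scaling of $\Omega$ follow from the definitions. For the scaling of $\omega$, replace $Q'$ by $Q+(Q'-Q)/t$. Part ii) follows from
$$|(Q-Q')g|\le2\|g-h\|_\infty+\mathrm{MMD}(Q,Q')\|h\|.$$

For iii), the functional $N(g)=\inf_h\{\|g-h\|_\infty+\varepsilon\|h\|\}$ is a seminorm on $C(\mathcal Y)$. Fix $g\in\mathcal G$. The Hahn–Banach and Riesz theorems give a signed measure $\gamma$ with
$$\gamma g=N(g),\qquad\|\gamma\|_{\mathrm{TV}}\le1,\qquad\|\mu_\gamma\|\le\varepsilon.$$
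Since $1\in\mathcal H_{\mathcal Y}$, we have $|\gamma(\mathcal Y)|\lesssim\varepsilon$. For any point $y_0$, the measure $\gamma-\gamma(\mathcal Y)\delta_{y_0}$ is therefore a difference of probability measures at MMD $O(\varepsilon)$. This gives $\Omega(\varepsilon)\lesssim\omega(\varepsilon)+\varepsilon$.

Finally, $\omega(\varepsilon)\ge\varepsilon\,\omega(2)/2\gtrsim\varepsilon$, because $\mathcal G$ contains a nonconstant function. ∎

### A.2 Proof of Lemma 8

By Lemma 4 ii), it suffices to bound $\Omega$ from above and $\omega$ from below.

**Gaussian kernel.** Let $\lambda$ be the lengthscale. The functions $y^ie^{-y^2/(2\lambda^2)}/(\lambda^i\sqrt{i!})$ form an orthonormal basis of the RKHS [24, Section 4.4].

Jackson's theorem [23] states that a Lipschitz function on $[-1,1]$ lies within $O(1/N)$ of a polynomial of degree $N$. Apply it to $g(y)e^{y^2/(2\lambda^2)}$ to obtain a polynomial $p$. As $p$ is bounded on $[-1,1]$, its coefficients are at most $e^{O(N)}$ in absolute value. Taking $h=pe^{-y^2/(2\lambda^2)}$ gives
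$$\Omega(\varepsilon)\lesssim N^{-1}+\varepsilon\,e^{O(N)}\sqrt{N!}.$$
For $N=\lfloor\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$, the second term is $\varepsilon^{1/2+o(1)}$.

Bernstein's theorem [23] states that the uniform distance on $[-1,1]$ from $|y|$ to the polynomials of degree $N$ is $\gtrsim1/N$. By duality, there are probability measures $Q_\pm$ whose first $N$ moments agree and which satisfy $\int y_+\,d(Q_+-Q_-)\gtrsim1/N$. Both losses between them are thus $\gtrsim1/N$.

For $\|h\|\le1$, the reproducing property gives $|h^{(i)}|^2\le\lambda^{-2i}(2i-1)!!\le(2/\lambda^2)^i\,i!$. Taylor's theorem then yields
$$\mathrm{MMD}(Q_+,Q_-)\le e^{O(N)}/\sqrt{(N+1)!}.$$
This is at most $\varepsilon$ for $N=\lceil3\log(1/\varepsilon)/\log\log(1/\varepsilon)\rceil$ and small $\varepsilon$.

**Matérn kernel, upper bound.** Extend $g$ to a compactly supported Lipschitz function on $\mathbb R$. For a hinge function, do this by multiplying by a fixed smooth cutoff. Let $h$ be the convolution of the extension with a smooth mollifier of width $\delta$. Then $\|g-h\|_\infty\lesssim\delta$.

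The Lipschitz extensions are bounded in $H^1$, so $\|h\|_{H^s}\lesssim\delta^{1-s}$. The Fourier transforms of the hinge extensions are $O((1+|\xi|)^{-2})$, so for these $\|h\|_{H^s}\lesssim\delta^{3/2-s}$ when $s>3/2$. In both cases $\Omega(\varepsilon)\lesssim\delta+\varepsilon\delta^{1-\sigma}$. Take $\delta=\varepsilon^{1/\sigma}$.

**Matérn kernel, lower bound.** The MMD is at most a constant times the $H^{-s}(\mathbb R)$ norm. Fix a nonzero $\psi\in C_c^\infty(-1,1)$ of sufficiently small amplitude.

For $W_1$, let $Q_+-Q_-$ have density $G'$, where $G(y)=\delta\psi(y)\sin(y/\delta)$. Then $W_1(Q_+,Q_-)=\|G\|_1\asymp\delta$. The Fourier transform of $\psi$ decays rapidly, so $\|G'\|_{H^{-s}}\le\|G\|_{H^{1-s}}\lesssim\delta^s$.

For $d_{\mathrm{CVaR}}$, fix an integer $i>s$ and use the density $\delta^{-1}\psi^{(i)}(y/\delta)$. Its integral against $(y-u)_+$ is $\delta\psi^{(i-2)}(u/\delta)$, so the loss is $\asymp\delta$. Its squared $H^{-s}$ norm is at most a constant times
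$$\int|\xi|^{-2s}|\delta\xi|^{2i}|\hat\psi(\delta\xi)|^2\,d\xi\ \lesssim\ \delta^{2s-1}.$$

In both cases, take $\delta$ to be a small multiple of $\varepsilon^{1/\sigma}$. ∎

## B Details and analysis of the cascade estimator

Write $\phi_t=\phi(Z_t)$, $q_j=2^{-j}$ and $\alpha_j=(n^bq_j^{b+1})^{1/2}$. Then
$$\rho_j=nq_j/\alpha_j^2,\qquad\varepsilon_n(q_j)=\alpha_j^{-c}.$$
From now on, $D_j$ denotes the set at the end of the algorithm. Put $I_j=D_j\setminus D_{j+1}=\{t:j_t(Z_t)=j\}$.

Write $\hat m_t(Z_t)=\sum_{i<t}\beta_{ti}\delta_{Y_i}$. Define the residual map on $\mathbb R^n$ by $(Ry)_t=y_t-\sum_{i<t}\beta_{ti}y_i$. Both $R$ and the sets $D_j$ depend only on $Z_1,\dots,Z_n$.

### B.1 Two lemmas

The first lemma uses the sequential ridge identity of [19].

**Lemma B.1 (Residuals and level sizes).** For every $j$, $y\in\mathbb R^n$ and $f\in\mathcal H$,
$$\sum_{t\in I_j}(Ry)_t^2\le2\sum_{t\in D_j}\big(y_t-\langle f,\phi_t\rangle\big)^2+2\rho_j\|f\|^2.\tag{1}$$
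Moreover, $\mathbb E|D_j|\lesssim nq_j$.

*Proof.* Consider the level-$j$ ridge objective just before $t\in D_j$ is added. It equals its minimum plus $\langle f-\hat f,S_j(f-\hat f)\rangle$, where $\hat f$ is the current ridge fit. Adding the term $(y_t-\langle f,\phi_t\rangle)^2$ increases the minimum by
$$\frac{(y_t-\langle\hat f,\phi_t\rangle)^2}{1+\ell_t},\qquad\ell_t=\langle\phi_t,S_j^{-1}\phi_t\rangle.$$
For $t\in I_j$, the numerator is $(Ry)_t^2$ and $\ell_t\le1$. Summing the nonnegative increments proves (1).

The same update multiplies $\det(S_j/\rho_j)$ by $1+\ell_t$, and this factor exceeds two for $t\in D_{j+1}$. Therefore
$$|D_{j+1}|\le\log_2\det\Big(I+\rho_j^{-1}\sum_{t\le n}\phi_t\otimes\phi_t\Big).$$
Apply Hadamard's inequality in an eigenbasis of $\Sigma$, followed by Jensen's inequality. Since $n/\rho_j=(nq_j)^b$,
$$\mathbb E|D_{j+1}|\le\sum_{i\ge1}\log_2\big(1+(nq_j/i)^b\big)\le nq_j\int_0^\infty\log_2(1+u^{-b})\,du.$$
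The integral is finite because $b>1$. Also $|D_0|=n$. ∎

**Lemma B.2 (Interpolation).** For $h\in\mathcal H_{\mathcal Y}$,
$$\|\mathcal C^*h\|\le\|h\|_\infty^{1-1/c}\,(B\|h\|_{\mathcal H_{\mathcal Y}})^{1/c}.$$

*Proof.* Put $u=U^*h$, so that $\mathcal C^*h=\Sigma^{(c-1)/2}u$ and $\|u\|\le B\|h\|$. We have $\langle\mathcal C^*h,\phi(Z)\rangle=\mathbb E[h(Y)\mid Z]$. Hence
$$\|\Sigma^{c/2}u\|=\|\mathbb E[h(Y)\mid Z]\|_{L^2(P)}\le\|h\|_\infty.$$
Hölder's inequality in an eigenbasis of $\Sigma$ gives $\|\Sigma^{(c-1)/2}u\|\le\|\Sigma^{c/2}u\|^{1-1/c}\|u\|^{1/c}$. ∎

### B.2 Proof of Theorem 5

The final projection gives $d_{\mathcal G}(\hat\nu,\nu(\pi))\le2d_{\mathcal G}(\tilde\nu,\nu(\pi))+1/n$, so it suffices to study $\tilde\nu$. Let $\|\gamma\|_0$ be the norm of the embedding of a signed measure $\gamma$ in $\mathcal H_0$. By Assumption 3, $\sup_{g\in\mathcal G}|\gamma g|\lesssim\|\gamma\|_0$ and $\|\delta_y\|_0\lesssim1$.

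Set $F_t=P_{Y\mid Z=Z_t}$, $E_t=\delta_{Y_t}-F_t$ and $\Delta_t=\hat w(Z_t)-w(Z_t)$. Applying $R$ to sequences of measures, we have $\tilde\nu-\nu(\pi)=T_1+T_2+T_3$, where
$$T_1=\frac1n\sum_t\Big\{\hat m_t(\tilde Z_t)+w(Z_t)\big(\delta_{Y_t}-\hat m_t(Z_t)\big)-\nu(\pi)\Big\},$$
$$T_2=\frac1n\sum_t\Delta_t(RE)_t,\qquad T_3=\frac1n\sum_t\Delta_t(RF)_t.$$
Let $N_j=(\sum_{t\in I_j}\Delta_t^2)^{1/2}$. Assumption 1 and Lemma B.1 give
$$\mathbb EN_j^2\lesssim n\min\{r^2,q_j\}.\tag{2}$$

**The martingale term.** The function $\hat m_t(\cdot)$ is determined by the first $t-1$ observations. The law of $\tilde Z_t$ has density $w$ with respect to that of $Z_t$, and $\mathbb E[w(Z)\delta_Y]=\nu(\pi)$. Thus the summands of $T_1$ are martingale differences, and
$$\mathbb E\|\hat m_t(\tilde Z_t)\|_0^2\le W\,\mathbb E\|\hat m_t(Z_t)\|_0^2.$$
Apply (1) with $f=0$ to each coordinate in an orthonormal basis of $\mathcal H_0$, and sum. This gives
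$$\mathbb E\sum_t\|\delta_{Y_t}-\hat m_t(Z_t)\|_0^2\lesssim\sum_j\mathbb E|D_j|\lesssim n.$$
Orthogonality of martingale differences now yields $\mathbb E\|T_1\|_0^2\lesssim1/n$.

**The noise term.** By (1) with $f=0$, the map $y\mapsto((Ry)_t)_{t\in I_j}$ has operator norm at most $\sqrt2$. Hence
$$\sum_{t\in I_j}\Delta_t(RE)_t=\sum_i\gamma_{ji}E_i,\qquad\sum_i\gamma_{ji}^2\le2N_j^2,$$
with coefficients that depend only on $Z_1,\dots,Z_n$. Given these inputs, the $E_i$ are independent, centered and bounded in $\|\cdot\|_0$. By (2),
$$\mathbb E\|T_2\|_0\lesssim\frac1n\sum_j\mathbb EN_j\lesssim n^{-1/2}\sum_j\sqrt{q_j}\lesssim n^{-1/2}.$$

**The bias term.** Write $\Omega_j=\Omega(\alpha_j^{-c})$ and $\Lambda_j=\Lambda(q_j)$. For $g\in\mathcal G$, choose $h_j\in\mathcal H_{\mathcal Y}$ with
$$\|g-h_j\|_\infty+\alpha_j^{-c}\|h_j\|\le2\Omega_j.$$
Lemma 4 i) gives $\Omega_{i+1}\lesssim\Omega_i$. Consequently $\|h_i-h_{i+1}\|_\infty\lesssim\Omega_i$ and $\|h_i-h_{i+1}\|\lesssim\alpha_i^c\Omega_i$. By Lemma B.2,
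$$\|\mathcal C^*(h_i-h_{i+1})\|\lesssim\alpha_i\Omega_i.$$
Since $\alpha_i\to0$, we have $\|h_i\|\to0$. Telescoping gives
$$\|\mathcal C^*h_j\|\lesssim\sum_{i\ge j}\alpha_i\Omega_i.$$

Now apply (1) with $y_t=F_tg$ and $f=\mathcal C^*h_j$. Here $|y_t-\langle f,\phi_t\rangle|=|F_t(g-h_j)|\le2\Omega_j$. By Cauchy–Schwarz, uniformly in $g$,
$$|T_3g|\lesssim\frac1n\sum_jN_j\Big(\sqrt{|D_j|}\;\Omega_j+\sqrt{\rho_j}\sum_{i\ge j}\alpha_i\Omega_i\Big).$$
Take expectations, using (2), Lemma B.1 and $\rho_j=nq_j/\alpha_j^2$:
$$\mathbb E\sup_{g\in\mathcal G}|T_3g|\lesssim\sum_j\sum_{i\ge j}\Lambda_j\frac{\alpha_i}{\alpha_j}\Omega_i.$$
For $i\ge j$, we have $\Lambda_j\le2^{i-j}\Lambda_i$ and $\alpha_i/\alpha_j=2^{-(i-j)(b+1)/2}$. Because $b>1$, the sum over $j\le i$ is geometric. The double sum is therefore $\lesssim\sum_i\Lambda_i\Omega_i$, which proves the first claim.

For the second claim, $\Lambda(q)\le q$ gives
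$$\sum_j\Lambda_j\,\varepsilon_n(q_j)^{1/(bc)}\le n^{-1/2}\sum_jq_j^{(1-1/b)/2}\lesssim n^{-1/2}.\tag{3}$$
∎

## C Details and analysis of the lower bound

Let $\mathcal A=\{0,1\}$, and let $\mathcal X$ be the closed unit ball of $\ell^2$, with orthonormal basis $e_0,e_1,\dots$. Take
$$\phi(a,x)=2^{-1/2}(1,ax)\in\mathbb R\oplus\ell^2,\qquad\pi(1\mid x)=1,\qquad\hat w(a,x)=2a.$$

For the term $n^{-1/2}$, let $X=0$, let $A$ be a fair coin, and let $Y$ be independent of $A$. Assumptions 1 and 2 hold, with $\hat w=w$ and $\|U\|_{\mathrm{HS}}^2\le2^c\le8$. Choose two outcomes separated by a function in $\mathcal G$, and give them probabilities $1/2\pm1/(4\sqrt n)$ in either order. Le Cam's two-point bound gives $\mathfrak R_n(r)\gtrsim n^{-1/2}$.

The rest of this appendix proves the second term. All $o(1)$ terms are uniform in $q$ and $r$.

### C.1 A prior on cell masses

Let $M=\lceil\log n\rceil$ and $\kappa=1/(4M^2)$.

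**Lemma C.1 (Moment matching).** There is a random pair $(V,\zeta)\in[0,1]\times\{\pm1\}$ with
$$\mathbb EV=\kappa,\qquad\mathbb E[\zeta V]\ge\kappa/2,\qquad\mathbb E[\zeta V^i]=0\quad(2\le i\le M+1).$$

*Proof.* Let $p$ be a polynomial of degree at most $M$ with $p(0)=1$, and put $L=\sup_{[0,1]}|p|\ge1$. Markov's polynomial inequality [23] gives $|p'|\le2M^2L$ on $[0,1]$. Hence
$$\sup_{[\kappa,1]}|p|\ge L-2M^2L\kappa\ge1/2.$$
So the constant $1$ has distance at least $1/2$ from the span of $x,\dots,x^M$ in $C[\kappa,1]$. By Hahn–Banach, there is a signed measure $\gamma$ on $[\kappa,1]$ that annihilates these monomials, has total variation norm one, and has mass at least $1/2$.

Give $V$ the law $(\kappa/x)|\gamma|(dx)$ on $[\kappa,1]$, with the remaining mass at zero. Put $\zeta=(d\gamma/d|\gamma|)(V)$, with $\zeta=1$ when $V=0$. Then $\mathbb EV=\kappa$ and $\mathbb E[\zeta V^i]=\kappa\int x^{i-1}d\gamma$ for $i\ge1$. ∎

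Define
$$K=\Big\lfloor\frac{nq}{5\kappa}\Big\rfloor,\qquad\bar q=\frac{K\kappa}{2n},\qquad\alpha^2=\frac{(2K)^{b+1}}n,\qquad\delta=\min\Big\{\frac12,\frac r{\sqrt q}\Big\}.$$
Then $q/20\le\bar q\le q/10$ and $K\le M^2n$. The restriction on $q$ gives
$$\alpha^2\asymp M^{2(b+1)}n^bq^{b+1}\ge M^{2(b+1)}n.\tag{4}$$

Draw independent copies $(V_j,\zeta_j)$ of the pair in Lemma C.1, and independent uniform signs $\xi_j$, for $1\le j\le K$. Put $u_j=V_j/(2n)$ and $u=\sum_ju_j$.

Both $u$ and $\sum_j\zeta_ju_j$ have variance at most $\bar q/(2n)$. Since $n\bar q\to\infty$, Chebyshev's inequality shows that the event
$$\mathcal E=\Big\{u\le2\bar q,\quad\sum_j\zeta_ju_j\ge\bar q/4\Big\}$$
has probability $1-o(1)$. On $\mathcal E$ we have $u\le1/5$.

### C.2 The two families

Put
$$\bar e=K^{-1/2}\sum_{j=1}^K\xi_je_j,\qquad v_0=e_0+\bar e,\qquad p=\frac1{100n}.$$
For a hypothesis $\iota\in\{\pm1\}$, define a finite measure on action–context pairs by the following table, in which $\tau$ ranges over $\{\pm1\}$.

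| Group | Context $x$ | Mass with $a=1$ | Mass with $a=0$ | $\alpha\langle v_0,x\rangle$ |
|---|---|---|---|---|
| Bulk | $\tau e_0/\alpha$ | $1/4$ | $1/4$ | $\tau$ |
| Cell $j$ | $\tau\sqrt K e_j/\alpha$ | $u_j/4$ | $u_j(1+\iota\delta\tau\xi_j\zeta_j)/4$ | $\tau\xi_j$ |
| Rare | $\tau x_*$ | $p/4$ | $p/4$ | $0$ |

The vector $x_*$, which is orthogonal to $v_0$, is chosen below. The bulk and cell contexts lie in the unit ball by (4). The total mass is $T=1+u+p$, and $T\le2$ on $\mathcal E$. Dividing by $T$ gives the law of $(A,X)$.

Choose probability measures $Q_\pm$ with $\mathrm{MMD}(Q_+,Q_-)\le\kappa_0\alpha^{-c}$, where $\kappa_0$ is a small constant. Put $\bar Q=(Q_++Q_-)/2$ and $Q_\Delta=(Q_+-Q_-)/2$, and define
$$P_{Y\mid a,x}=\bar Q+a\,\alpha\langle v_0,x\rangle\,Q_\Delta.$$
On the support, this equals $Q_+$, $Q_-$ or $\bar Q$. It is therefore a probability measure.

**The rare contexts.** Let $D=\sum_jKu_j\,e_j\otimes e_j$. The bulk and the cells contribute
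$$\Gamma=\frac{e_0\otimes e_0+D}{2\alpha^2}$$
to the unnormalized second moment of $AX$. Define
$$v_1=2\alpha^2\big((2-3u)e_0+3\bar e\big),\qquad v_2=v_0-\Gamma v_1=(3u-1)e_0+\bar e-3D\bar e.$$
We have $\langle D\bar e,\bar e\rangle=u$ and, on $\mathcal E$, $\|D\bar e\|^2=K\sum_ju_j^2\le M^2$. Direct computation then gives, on $\mathcal E$,
$$\langle v_2,v_0\rangle=0,\qquad\langle v_2,v_1\rangle=2\alpha^2(1-9u^2)\ge\alpha^2,\qquad\|v_2\|\le2+3M.$$
On $\mathcal E$, set
$$x_*=\Big(\frac2{p\,\langle v_2,v_1\rangle}\Big)^{1/2}v_2,$$
and set $x_*=0$ otherwise. By (4), $\|x_*\|^2\lesssim nM^2/\alpha^2=o(1)$, so $x_*\in\mathcal X$. On $\mathcal E$, this choice ensures that
$$\Big(\Gamma+\frac p2\,x_*\otimes x_*\Big)v_1=\Gamma v_1+v_2=v_0.\tag{5}$$

### C.3 Verification of the assumptions on $\mathcal E$

**Propensity.** In cell $j$ we have $w=a(2+\iota\delta\tau\xi_j\zeta_j)$. Elsewhere $w=2a$. Thus $w\le5/2$, all logging probabilities lie in $[1/3,2/3]$, and
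$$\|\hat w-w\|_{L^2(P)}^2=\frac{\delta^2u}{2T}\le\delta^2q\le r^2.$$

**Spectrum.** The masses with $a=1$ are symmetric in $\tau$, so $\mathbb E[AX]=0$. Hence
$$\Sigma=\tfrac12\oplus\Sigma',\qquad\Sigma'=\frac1{2T}\Big(\Gamma+\frac p2\,x_*\otimes x_*\Big).$$
The rank of $\Sigma$ is at most $K+2$. Also $\|\Sigma'\|=o(1)$, so the first three eigenvalues satisfy the required bounds.

Apart from an operator of rank at most three, $\Sigma$ equals $D/(4T\alpha^2)$. This operator has norm at most $K/(8n\alpha^2)\le(2K)^{-b}$. Therefore $\eta_i\le(2K)^{-b}\le i^{-b}$ for $4\le i\le K+2$.

**Source condition.** By (5), $v_0=\Sigma'(2Tv_1)$, and $\|2Tv_1\|\lesssim\alpha^2$. Put $\theta=(c-1)/2\in[0,1]$, and take inverses on the range of $\Sigma'$. Hölder's inequality gives
$$\|\Sigma'^{-\theta}v_0\|\le\|v_0\|^{1-\theta}\,\|\Sigma'^{-1}v_0\|^\theta\lesssim\alpha^{c-1}.$$
The conditional mean operator is
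$$\mathcal C(t,x)=\sqrt2\,\big(t\,\mu_{\bar Q}+\alpha\langle v_0,x\rangle\,\mu_{Q_\Delta}\big).$$
It factors as $U\Sigma^\theta$, with
$$\|U\|_{\mathrm{HS}}^2=2^c\|\mu_{\bar Q}\|^2+2\alpha^2\|\Sigma'^{-\theta}v_0\|^2\|\mu_{Q_\Delta}\|^2\le8+O(\kappa_0^2).$$
This is at most $9\le B^2$ for small $\kappa_0$.

### C.4 Separation and indistinguishability

**Separation.** Averaging $P_{Y\mid1,x}$ over the contexts gives
$$\nu(\pi)=\bar Q+\iota\,\frac{\delta}{2T}\Big(\sum_j\zeta_ju_j\Big)Q_\Delta.$$
On $\mathcal E$, the coefficient of $Q_\Delta$ has sign $\iota$ and magnitude at least $\delta\bar q/16$. Any target from the first family and any target from the second are therefore at distance at least
$$2d_*:=\frac{\delta\bar q}{16}\,d_{\mathcal G}(Q_+,Q_-)\ \gtrsim\ \Lambda(q)\,d_{\mathcal G}(Q_+,Q_-).\tag{6}$$

**Indistinguishability.** Observe a Poisson process whose intensity is $2n$ times the measure in the table, with an outcome attached to each point. Average its law over the full prior, without conditioning on $\mathcal E$.

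The bulk observations are independent of the latent variables and have the same law under both hypotheses. The number of rare observations is also independent of the latent variables, and it is zero with probability at least $1-1/50$. The observations in different cells are independent.

Consider one cell. Given $(V,\zeta)$, its count $N$ is Poisson with mean $V$. Given also $N$, and after averaging over $\xi$, the observations have a law $L_N^{\iota\zeta}$ that depends only on $N$ and $\iota\zeta$.

For $N\le1$ we have $L_N^+=L_N^-$. Indeed, the law of an observation with $a=1$ does not involve $\iota\zeta$. For a single observation with $a=0$, the dependence disappears on averaging over $\xi$.

For $N\ge2$, the difference between the two hypotheses is
$$\mathbb E\big[\zeta e^{-V}V^N/N!\big]\,(L_N^+-L_N^-).$$
Expand the exponential and use Lemma C.1. The total variation distance for one cell is at most
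$$\sum_{i\ge M+2}\ \sum_{N=2}^i\frac1{N!\,(i-N)!}\le\sum_{i\ge M+2}\frac{2^i}{i!}.$$
Since $M\ge\log n$, this decays faster than every power of $n$. Summing over $K\le M^2n$ cells, the two averaged experiments are at total variation distance at most $1/50+o(1)$.

**Conclusion.** Suppose an estimator had risk at most $d_*/10$ under every admissible law. The Poisson count has mean $2nT\ge2n$, so it is at least $n$ with probability $1-o(1)$. Given the latent variables and the count, the points in random order are independent draws from the normalized law.

Apply the estimator to the first $n$ points, and select the family of targets closer to its output. By (6) and Markov's inequality, this test errs with probability at most $1/10+o(1)$ under each hypothesis. But the total variation bound forces the two error probabilities to sum to at least $49/50-o(1)$. This contradiction shows that $\mathfrak R_n(r)\ge d_*/10$.

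Taking the supremum over $Q_\pm$ gives $\mathfrak R_n(r)\gtrsim\Lambda(q)\,\omega(\kappa_0\alpha^{-c})$. By (4), $\alpha^{-c}\asymp\varepsilon_n(q)(\log n)^{-(b+1)c}$. Lemma 4 i) absorbs the constants and completes the proof of Theorem 6. ∎

## D Derivation of the minimax rates

Since $\Lambda(q)\le q$ and $\Omega$ is bounded, the terms with $2^{-j}<n^{-1/2}$ in Theorem 5 always sum to $O(n^{-1/2})$.

### D.1 Proof of Corollary 7

If $b\ge3$, Theorem 6 covers every $q\ge n^{-1/2}$, and $\varepsilon_n(q)\le1$ for these $q$. By Lemma 4, the corresponding terms of Theorems 5 and 6 differ by a factor $O((\log n)^{(b+1)c})$. There are $O(\log n)$ such dyadic terms, and smaller $q$ contribute $O(n^{-1/2})$. This proves i).

For ii), sufficiency follows from Theorem 5, Lemma 4 and (3). The logarithmic factors are powers of $\log n$ because $\varepsilon_n(q)\ge n^{-bc/2}$.

For necessity, Theorem 6 with $q=1$ gives
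$$\omega(n^{-bc/2})\lesssim(\log n)^{(b+1)c}\,\mathfrak R_n(W).$$
Monotonicity of $\omega$ extends the resulting bound to all small $\varepsilon$. ∎

### D.2 Proof of Theorem 9

For $q\ge n^{-1/4}$ we have $\varepsilon_n(q)\le n^{-1/4}$. By Lemma 8 and $\Lambda(q)\le r\sqrt q$, these terms of Theorem 5 sum to $O(r\log\log n/\log n)$. The remaining terms sum to $O(rn^{-1/8})$. The matching lower bound follows from Theorem 6 with $q=1$ and Lemma 8.

For the last assertion, let $\mathcal X=\mathbb R/\mathbb Z$. Keep $\pi$ and $\hat w$ as in Appendix C, and use the kernel
$$\frac12\Big(1+\kappa_1\,aa'\sum_{i\ge1}i^{-b}\cos\big(2\pi i(x-x')\big)\Big),$$
where $\kappa_1$ is a small constant. Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with mean zero and $|\psi|\le1$. For $K=n^3$ and independent uniform signs $\xi_j$, put
$$f(x)=\sum_{j=0}^{K-1}\xi_j\,\psi(Kx-j).$$
Let $A$ be a fair coin. Given $A=1$, let $X$ be uniform. Given $A=0$, let $X$ have density $1+\iota rf/2$. Set $P_{Y\mid a,x}=\bar Q+af(x)Q_\Delta$.

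Then $w=a(2+\iota rf/2)$, so Assumption 1 holds. The operator $\Sigma$ is diagonal in the Fourier basis, with eigenvalue $1/2$ and eigenvalues $\kappa_1i^{-b}/8$ of multiplicity two. The source norm of $af(x)$ is thus of order $\|f\|_{H^{bc/2}}\lesssim K^{bc/2}$. Assumption 2 holds when $\mathrm{MMD}(Q_+,Q_-)$ is at most a small multiple of $n^{-3bc/2}$.

The target is $\bar Q+(\iota r/4)\|\psi\|_2^2\,Q_\Delta$. Each of the $K$ intervals has probability $1/K$, so with probability at least $1-1/n$ no interval contains two observations. On that event, averaging over the signs gives the same data law for both values of $\iota$. The testing argument of Appendix C.4 yields risk
$$\gtrsim r\,\omega(n^{-3bc/2})\asymp r\,\frac{\log\log n}{\log n}.$$
∎

### D.3 Proof of Theorem 10

If $\sigma\le bc$, then Lemma 8 and the boundedness of $\Omega$ give $\Omega(\varepsilon)\lesssim\varepsilon^{1/(bc)}$. Part i) follows from Theorems 5 and 6.

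Now let $\sigma>bc$, and put $\chi=(b+1)c/\sigma$. Then $\chi<1+1/b<2$. By Lemma 8, the term indexed by $q$ in Theorem 5 is at most a constant times
$$H(q)=n^{-bc/(2\sigma)}\min\{r,\sqrt q\}\,q^{(1-\chi)/2}.$$
For admissible $q$, the second term of Theorem 6 is $\gtrsim H(q)(\log n)^{-\chi}$.

**Case $\chi\le1$.** If $\chi<1$, the dyadic sum of $H(q)$ is $O(rn^{-bc/(2\sigma)})$. If $\chi=1$, each of the $O(\log n)$ terms with $q\ge n^{-1/2}$ is at most $rn^{-bc/(2\sigma)}$. In both cases, $q=1$ gives the lower bound.

**Case $1<\chi<2$.** The function $H$ is a positive power of $q$ below $r^2$ and a negative power above $r^2$. Its dyadic sum is therefore at most a constant times
$$H(r^2)=r^{2-\chi}n^{-bc/(2\sigma)}.$$
This completes the proof of ii).

If $r^2\ge n^{-(b-1)/(b+1)}$, take $q=r^2$ in Theorem 6. Otherwise, using $c/\sigma>1/(b+1)$,
$$r^{2-\chi}n^{-bc/(2\sigma)}\le n^{-\frac{b-1}{b+1}-\frac c{2\sigma}}\le n^{-\frac{2b-1}{2(b+1)}}.$$
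For $b\ge2$ this is at most $n^{-1/2}$, so the parametric lower bound suffices. This proves iii). ∎
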